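\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\dd}{\,d}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title[Lower Bounds for Marginals of Convex Bodies]
{Sharp Lower Bounds for Gaussian Approximation of High-Dimensional Random Marginals of Convex Bodies}
\author{Claude}
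\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove lower bounds in the central limit theorem for convex bodies that hold
for every isotropic convex body in $\R^n$, with no symmetry assumption. If
$m=n^{1-o(1)}$, then the total variation distance between a typical
$m$-dimensional marginal and the standard Gaussian distribution is at least
$1-o(1)$ times the corresponding distance for the Euclidean ball, which has
order $m/n$. In this range, therefore, no convex body improves on the
Diaconis--Freedman error, even in the leading constant. The range is optimal:
for every $\alpha\in(0,1)$ and all large $n$, we construct a body that
improves on the ball by a constant factor for all $m\le n^{1-\alpha}$.

For arbitrary $1\le m\le n$, we show that the distance, averaged over
subspaces, is at least $c(m/n)^A$, where $c$ and $A$ are absolute constants.
The best exponent $A$ is not determined. The proofs rest on a dimension-free
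frequency estimate along stochastic localization, and use the recent solution
of the Kannan--Lov\'asz--Simonovits conjecture.
\end{abstract}
\maketitle

\section{Introduction}

The marginals of a convex body record the volumes of its parallel sections.
Write $\lambda_k$ for $k$-dimensional Lebesgue measure. Let $X$ be uniformly
distributed on a convex body $K\subset\R^n$, and assume that $K$ is
\emph{isotropic}, meaning that $\E X=0$ and $\Cov(X)=I_n$. For an
$m$-dimensional subspace $U$, the orthogonal projection $P_UX$ has density
\[
\varphi_{K,U}(x)=\frac{\lambda_{n-m}\bigl(K\cap(x+U^\perp)\bigr)}{\lambda_n(K)},
\qquad x\in U.
\]
Let $\varphi_U$ be the standard Gaussian density on $U$, and let
$\sigma_{n,m}$ be the rotation-invariant probability measure on the set of
$m$-dimensional subspaces. We consider the total variation distance and its
average,
\[
d_K(U):=\frac12\int_U|\varphi_{K,U}-\varphi_U|\dd x,
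\qquad
D_m(K):=\int d_K(U)\dd\sigma_{n,m}(U).
\]

The central limit problem for convex bodies, raised by Brehm and Voigt
\cite{BV} and by Anttila, Ball, and Perissinaki \cite{ABP}, asks how close
these marginals are to Gaussian. Klartag \cite{K07} proved that $D_m(K)\to0$
uniformly in $K$ for fixed $m$, and Eldan and Klartag \cite{EK} obtained
pointwise estimates for $m\le n^c$. For $m=1$, the upper bound $C/n$ was
recently proved by Hu \cite{Hu} in the Wasserstein distance and by Klartag
\cite{K26} in the Kolmogorov distance and the $L^2$ distance of densities.
These bounds are shown to be sharp by particular examples, such as products of
exponential laws and the cube. See also \cite{BCG} for two-sided estimates for
weighted sums.

The model case is the isotropic Euclidean ball $B_n$. Put
$\Delta_{n,m}:=D_m(B_n)$. The marginals of $B_n$ are also marginals of a
sphere in $\R^{n+2}$, so the work of Diaconis and Freedman \cite{DF87,DF88}
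applies. The error $\Delta_{n,m}$ has order $m/n$, and, when $m\to\infty$,
\begin{equation}\label{eq:DF}
\Delta_{n,m}\sim\frac{1}{\sqrt{2\pi e}}\,\frac mn
\quad\text{if }\frac mn\to0,
\qquad
\Delta_{n,m}\to\dTV\bigl(N(0,1-\rho),N(0,1)\bigr)
\quad\text{if }\frac mn\to\rho\in(0,1).
\end{equation}
For $m=1$, Chen and Huang \cite{CH} found the first-order correction to the
density and deduced that $n\Delta_{n,1}\to0.350075\ldots$. Thus the upper
bound of \cite[Theorem~3.1]{BV} has the correct order for the ball when $m=1$.

In this paper, we ask whether this error is special to the ball or is forced
on every convex body. Log-concavity alone cannot force it, because the
Gaussian measure is log-concave. Nor is there an immediate radial obstruction.
The error for the ball arises because $\Var|X|^2$ is bounded, while its
Gaussian value is $2n$. For other bodies, $\Var|X|^2$ can be as large as
$(4+o(1))n$ \cite{CK}, and a product of a ball and a simplex can have
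$\Var|X|^2=2n+O(1)$. We know of no earlier result that excludes convex bodies
whose typical marginals of dimension $n/100$ are asymptotically Gaussian, or
bodies whose one-dimensional marginals all converge faster than every power of
$n$.

Our main result identifies exactly when the ball has the smallest possible
error. For any sequence $1\le m=m_n\le n$, we prove
\begin{equation}\label{eq:intro-main}
\frac{\inf_KD_m(K)}{\Delta_{n,m}}\longrightarrow1
\qquad\text{if and only if}\qquad
\frac{\log m}{\log n}\longrightarrow1,
\end{equation}
where the infimum runs over all isotropic convex bodies in $\R^n$. In this
range, the lower bound holds for most individual subspaces, and not only on
average; see Theorem~\ref{thm:main}. Hence \eqref{eq:DF} gives the best
accuracy that any convex body can achieve there. For the converse, we
construct bodies $K_n$ with
\[
D_m(K_n)\le(1-c_\alpha)\Delta_{n,m}
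\qquad\text{for all }m\le n^{1-\alpha},
\]
for each $\alpha\in(0,1)$ and all large $n$; see Theorem~\ref{thm:sharp}.

We also obtain a bound with no restriction on $m$. There are absolute
constants $c,A>0$ such that every isotropic convex body satisfies
\begin{equation}\label{eq:intro-poly}
D_m(K)\ge c\Bigl(\frac mn\Bigr)^A,
\qquad 1\le m\le n;
\end{equation}
see Theorem~\ref{thm:poly}. This excludes both possibilities mentioned above.
In particular, the Diaconis--Freedman condition $m=o(n)$ is necessary for
$D_m(K_n)\to0$, whatever the bodies $K_n$ are. The same proof shows that no
convex body, in any dimension, has Gaussian moments up to a certain absolute
degree. We do not determine the best exponent in \eqref{eq:intro-poly}. In
particular, we do not prove that $D_1(K)\ge c/n$ for every $K$.

The lower bounds come from a dichotomy. If $\Var|X|^2\le\varepsilon n$, then
$|P_UX|$ is distributed almost as it is for the ball, and the error of the
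ball is inherited. If $\Var|X|^2\ge\varepsilon n$, then
Theorem~\ref{thm:singular} gives
\[
1-D_m(K)\le\frac C{\sqrt n}\Bigl(\frac nm\Bigr)^{a(\varepsilon)},
\qquad m\le \frac n2,
\]
so that typical marginals of dimension $n^{1-o(1)}$ are almost singular with
respect to the Gaussian measure. To prove this, we observe $X$ through
Gaussian noise. Because the density of $X$ is constant on its support, a large
radial variance forces the observation to be far from Gaussian when the noise
is weak. The central step shows that this discrepancy decays at most
polynomially as the noise grows, with an exponent independent of $n$.

The argument uses several earlier ideas. The observation process is Eldan's
stochastic localization \cite{Eldan}. The log-convexity in
Corollary~\ref{cor:logconvex} is an instance of the monotonicity found by
Klartag and Putterman \cite{KP}; by itself it yields only an exponential lower
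bound. We improve it with a frequency function, as in the theory of unique
continuation \cite{Poon}, and with an estimate for large covariance
eigenvalues modeled on Guan's \cite{Guan}. The use of a Neumann problem to
bound the radial variance is due to Klartag \cite{K09}. Our examples are built
from the Hamiltonian of a spherical spin glass, and their analysis is a
second-moment argument of the kind used for spiked tensors \cite{MRZ}.

Section~\ref{sec:frequency} contains the frequency estimate.
Section~\ref{sec:entropy} relates the radial variance to relative entropy, and
Section~\ref{sec:marginals} passes from noisy observations to random
marginals. Section~\ref{sec:ball} compares an arbitrary body with the ball and
proves the lower bounds. Section~\ref{sec:sharp} shows that the range in
\eqref{eq:intro-main} cannot be enlarged.

\section{Gaussian observations and a frequency estimate}
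\label{sec:frequency}

Until Section~\ref{sec:sharp}, $X$ is uniform on an isotropic convex body
$K\subset\R^n$, and $Z$ is an independent standard Gaussian vector in $\R^n$.
The symbol $|\cdot|$ denotes the Euclidean or Hilbert--Schmidt norm. The
letters $c,C$ denote positive absolute constants that may change from line to
line; subscripts indicate dependence on parameters.

We use the Kannan--Lov\'asz--Simonovits inequality. It was conjectured in
\cite{KLS} and proved in the recent preprints \cite[Theorem~1.1]{BKL} and
\cite{BK,SZ}; see \cite{Milman} for a short proof. It states that there is an
absolute constant $\kappa$ such that every log-concave probability measure
$\mu$ with a density, in any dimension, satisfies
\begin{equation}\label{eq:KLS}
\Var_\mu f\le\kappa\,\|\Cov(\mu)\|_{\rm op}\int|\nabla f|^2\dd\mu
\end{equation}
for all locally Lipschitz $f\in L^2(\mu)$. In particular, every isotropic
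log-concave vector $X'$ in $\R^n$ has
\begin{equation}\label{eq:thin}
\Var|X'|^2\le4\kappa n,
\qquad
\E(|X'|-\sqrt n)^2\le n^{-1}\Var|X'|^2\le4\kappa.
\end{equation}

\subsection{The observation process}

Let $Y_t=tX+W_t$, where $W$ is a standard Brownian motion independent of $X$.
Given $Y_t=y$, the vector $X$ has density proportional to
$\exp(\inner yx-t|x|^2/2)\mathbf 1_K(x)$. Denote the mean, covariance matrix,
and centered third-moment tensor of this conditional law by $a_t$, $A_t$, and
$T_t$. They are bounded smooth functions of $y$, with $\nabla a_t=A_t$ and
$\nabla A_t=T_t$, and we evaluate them at $y=Y_t$.

We recall two standard facts; see \cite{KL}. First, there is a standard
Brownian motion $\widetilde W$ such that
\begin{equation}\label{eq:SDE}
dY_t=a_t\dd t+d\widetilde W_t,
\qquad
da_t=A_t\dd\widetilde W_t,
\qquad
dA_t=T_t\dd\widetilde W_t-A_t^2\dd t.
\end{equation}
Second, by the Brascamp--Lieb inequality, the conditional law has Poincar\'e
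constant at most $1/t$. In particular, $A_t\le I_n/t$.

Differentiating the density $e^{-\Psi_t}$ of $Y_t$ gives
\begin{equation}\label{eq:Psi}
\nabla\Psi_t(y)=\frac yt-a_t,
\qquad
\nabla^2\Psi_t=\frac{I_n}t-A_t.
\end{equation}
This density has Gaussian tails, which justifies the integrations by parts
against it below.

Define
\[
M_t:=(1+t)a_t-Y_t,
\qquad
S_t:=(1+t)A_t-I_n,
\qquad
G(t):=\E|M_t|^2.
\]
All three would vanish if $X$ were standard Gaussian. Since
$\E|X-Y_t/(1+t)|^2=n/(1+t)$, the orthogonality of conditional expectation
gives
\begin{equation}\label{eq:mmse}
\E\tr A_t+\frac{G(t)}{(1+t)^2}=\frac n{1+t}.
\end{equation}
In particular, $G(t)\le(1+t)n$.

\begin{lemma}\label{lem:bochner}
Put $P(t):=\E\tr(A_tS_t^2)$. The function $G$ is $C^2$ on $(0,\infty)$, with
$G>0$ and $G'=\E|S_t|^2>0$. Moreover,
\begin{equation}\label{eq:bochner}
(G')^2\le G\Bigl(G''+\frac{G'}t+P\Bigr).
\end{equation}
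\end{lemma}

\begin{proof}
By \eqref{eq:SDE}, $dM_t=S_t\dd\widetilde W_t$ and
$dS_t=(1+t)T_t\dd\widetilde W_t-A_tS_t\dd t$. It\^o's formula yields
\[
G'=\E|S_t|^2,
\qquad
G''=(1+t)^2\E|T_t|^2-2P.
\]
As a function of $y$, the field $M_t$ has first derivative $S_t$ and second
derivative $(1+t)T_t$. It is not constant, because $a_t$ is bounded. Since
$Y_t$ has a positive density, $G$ and $G'$ are positive.

Let $\mathcal L=\Delta-\inner{\nabla\Psi_t}{\nabla}$ act on each coordinate of
$M_t$. The integrated Bochner identity and \eqref{eq:Psi} give
\[
\E|\mathcal LM_t|^2
=(1+t)^2\E|T_t|^2+\E\tr\bigl[(I_n/t-A_t)S_t^2\bigr]
=G''+\frac{G'}t+P.
\]
Since $G'=-\E\inner{M_t}{\mathcal LM_t}$, the Cauchy--Schwarz inequality
proves \eqref{eq:bochner}.
\end{proof}

The \emph{frequency} is the function $N(t):=tG'(t)/G(t)$. Dividing
\eqref{eq:bochner} by $GG'$ and using $P\le G'/t$, we obtain
\begin{equation}\label{eq:frequency}
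(\log N)'\ge-\frac P{G'}\ge-\frac1t,
\qquad
\frac{G''}{G'}\ge\frac{N-2}t.
\end{equation}

\begin{corollary}\label{cor:logconvex}
The function $tN(t)$ is nondecreasing, and $s\mapsto\log G(1/s)$ is convex on
$(0,\infty)$.
\end{corollary}

\begin{proof}
The first assertion follows from \eqref{eq:frequency}. The derivative of
$\log G(1/s)$ is $-tN(t)$ evaluated at $t=1/s$, which gives the second.
\end{proof}

\subsection{Large eigenvalues and bounded frequency}

Corollary~\ref{cor:logconvex} allows $N(t)$ to grow like $1/t$ as
$t\downarrow0$. By \eqref{eq:frequency}, such growth requires large
eigenvalues of $A_t$ to carry much of $\E|S_t|^2$. We measure them by
\[
F(t):=\E\tr f(A_t),
\qquad
f(s):=(s-2)_+^3.
\]
It is essential that the next estimates involve $G'$ and not the dimension.

\begin{lemma}\label{lem:large}
There is an absolute constant $C_0$ such that, for $0<t\le1$,
\[
tF\le G',
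\qquad
P\le4G'+32F,
\qquad
F'\le C_0\Bigl(\frac Ft+G'\Bigr).
\]
\end{lemma}

\begin{proof}
Let $s\in[0,1/t]$ be an eigenvalue of $A_t$, and let $z=(1+t)s-1$ be the
corresponding eigenvalue of $S_t$. Then $f(s)\le sz^2\le z^2/t$. If $s\le4$,
then $sz^2\le4z^2$. If $s>4$, then $sz^2\le4s^3\le32f(s)$. This proves the
first two inequalities.

Work in an orthonormal eigenbasis of $A_t$, with eigenvalues
$s_1\le\dots\le s_n$, and let $T_{ijk}$ be the entries of $T_t$. We claim that
\begin{equation}\label{eq:third}
\sum_{j,k\le i}T_{ijk}^2\le4\kappa s_i^3.
\end{equation}
Fix $i$ and put $Q=(T_{ijk})_{j,k\le i}$. Let $\xi\in\R^i$ consist of the
first $i$ coordinates of $X-a_t$, under the conditional law. This vector is
centered and log-concave, with covariance at most $s_iI_i$. By
\eqref{eq:KLS}, $\Var\inner{Q\xi}\xi\le4\kappa s_i^2|Q|^2$. Hence
\[
|Q|^2=\Cov\bigl(\xi_i,\inner{Q\xi}\xi\bigr)
\le\bigl(4\kappa s_i^3\bigr)^{1/2}|Q|,
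\]
which is \eqref{eq:third}.

By \eqref{eq:SDE}, It\^o's formula, and the formula for the Hessian of a trace
function,
\[
F'=\frac12\,\E\sum_{i,j,k}\frac{f'(s_i)-f'(s_j)}{s_i-s_j}\,T_{ijk}^2
-\E\sum_is_i^2f'(s_i),
\]
where the quotient means $f''(s_i)$ when $s_i=s_j$. Since $f''$ is
nondecreasing, the quotient is at most $f''(s_{\max(i,j,k)})$. We discard the
last sum and use the symmetry of $T_t$ together with \eqref{eq:third} to get
\[
F'\le\frac32\,\E\sum_if''(s_i)\sum_{j,k\le i}T_{ijk}^2
\le36\kappa\,\E\sum_i(s_i-2)_+s_i^3.
\]
For $4<s\le1/t$, we have $(s-2)s^3\le4f(s)/t$. For $2<s\le4$, we have $z\ge1$,
and so $(s-2)s^3\le128z^2$. The third inequality follows.
\end{proof}

\begin{proposition}\label{prop:frequency}
Put $L:=\log(6n/G(1))$, so that $L>1$. Then
\[
N(t)\le CL
\quad\text{and}\quad
G(t)\ge n(t/e)^{CL},
\qquad 0<t\le1.
\]
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:logconvex},
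\[
\log\frac{G(2)}{G(1)}=\int_1^2\frac{tN(t)}{t^2}\dd t\ge\frac{N(1)}2.
\]
Since $G(2)\le3n$, this gives $N(1)\le2L$.

Set $q:=tF/G'$. By Lemma~\ref{lem:large} and \eqref{eq:frequency}, on $(0,1]$
we have $0\le q\le1$ and
\[
q'\le\frac qt(3+C_0-N)+C_0,
\qquad
(\log N)'\ge-4-\frac{32q}t.
\]
Put $N_0:=35+C_0$. Subtracting the two inequalities shows that
\begin{equation}\label{eq:lyapunov}
(\log N-q)'\ge-4-C_0
\qquad\text{whenever }N\ge N_0.
\end{equation}
Suppose that $N(t)>N_0$. Let $t_1$ be the first point of $[t,1]$ at which
$N\le N_0$, and let $t_1=1$ if there is no such point. Integrating
\eqref{eq:lyapunov} over $[t,t_1]$ gives
\[
N(t)\le e^{5+C_0}N(t_1)\le e^{5+C_0}\max\{N_0,2L\}.
\]
This proves the first assertion. Integrating $G'/G=N/t$ then gives
$G(t)\ge G(1)t^{CL}$, and $G(1)=6ne^{-L}$.
\end{proof}

\section{Radial variance and relative entropy}
\label{sec:entropy}

The following lemma is the step that distinguishes uniform measures on convex
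bodies from general log-concave measures.

\begin{lemma}\label{lem:variance}
For every $t>0$,
\begin{equation}\label{eq:variance}
\Bigl(1+\frac{\Var|X|^2}{4n}\Bigr)^{1/2}
\le\Bigl(1+\frac1t\Bigr)^{1/2}+\Bigl(\frac{\kappa G(t)}n\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:mmse} and dominated convergence, both sides are continuous under
Hausdorff convergence of isotropic bodies. We may therefore assume that $K$
has smooth boundary.

Let $\zeta:K\to\R^n$ be smooth, and put $\zeta_t:=\E[\zeta(X)\mid Y_t]$. As a
function of $y$, this field has divergence $\tau_t:=\tr\Cov(X,\zeta(X)\mid Y_t)$.
Integration by parts and \eqref{eq:Psi} give
$\E\inner{Y_t-ta_t}{\zeta_t}=t\,\E\tau_t$. Since $a_t=M_t+(Y_t-ta_t)$,
\[
\E\inner X{\zeta(X)}
=\E\tau_t+\E\inner{a_t}{\zeta_t}
=(1+t)\E\tau_t+\E\inner{M_t}{\zeta(X)}.
\]
Write $\mathcal E:=\E|\nabla\zeta(X)|^2$. The conditional Poincar\'e
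inequality and \eqref{eq:mmse} show that
\[
\E\tau_t\le(\E\tr A_t)^{1/2}\Bigl(\frac{\mathcal E}t\Bigr)^{1/2}
\le\Bigl(\frac{n\mathcal E}{t(1+t)}\Bigr)^{1/2}.
\]
Since $\E M_t=0$, inequality \eqref{eq:KLS} gives
$\E\inner{M_t}{\zeta(X)}\le(\kappa G(t)\mathcal E)^{1/2}$. Thus
\begin{equation}\label{eq:dual}
\E\inner X{\zeta(X)}
\le\Bigl[\sqrt{n(1+1/t)}+\sqrt{\kappa G(t)}\Bigr]\sqrt{\mathcal E}.
\end{equation}

Now solve the Neumann problem $-\Delta u=(|x|^2-n)/2$ in $K$, with zero normal
derivative on $\partial K$. The right-hand side has mean zero, so a solution
exists and is smooth up to the boundary. Put $v:=\frac14\Var|X|^2$. Then
\[
\E\Delta u(X)=0,
\qquad
\E\inner X{\nabla u(X)}=v,
\qquad
\E|\nabla^2u(X)|^2\le\E(\Delta u(X))^2=v.
\]
The middle identity is Green's formula. The last inequality is Reilly's
formula, whose boundary term is nonnegative by convexity; see \cite{K09}. For
$\zeta(x)=x+\nabla u(x)$, it follows that $\E\inner X{\zeta(X)}=n+v$ and
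$\mathcal E\le n+v$. Substitution into \eqref{eq:dual} proves
\eqref{eq:variance}.
\end{proof}

For $0<\rho<1$, put $X_\rho:=\rho X+\sqrt{1-\rho^2}\,Z$. This vector is
isotropic and log-concave. Let $\cH(\rho)$ be the relative entropy of its law
with respect to the standard Gaussian measure.

\begin{proposition}\label{prop:entropy}
Let $0<\varepsilon\le1$, and suppose that $\Var|X|^2\ge\varepsilon n$. Then
\[
\cH(\rho)\ge n\rho^{\,a(\varepsilon)}
\quad\text{for }0<\rho\le\frac12,
\qquad\text{where }
a(\varepsilon):=\frac{C_1}\varepsilon\log\frac e\varepsilon
\]
and $C_1\ge2$ is an absolute constant.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:variance} at $t_0=9/\varepsilon$. Since
$\sqrt{1+\varepsilon/4}\ge1+\varepsilon/9$ and
$\sqrt{1+1/t_0}\le1+\varepsilon/18$, we obtain $G(t_0)\ge c\varepsilon^2n$.
With $\vartheta=1/(2t_0-1)$, we have
$1/t_0=\vartheta+(1-\vartheta)/(2t_0)$. Corollary~\ref{cor:logconvex} gives
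\[
c\varepsilon^2\le\frac{G(t_0)}n
\le\Bigl(\frac{G(1)}n\Bigr)^{\vartheta}\Bigl(\frac{G(2t_0)}n\Bigr)^{1-\vartheta}
\le3t_0\Bigl(\frac{G(1)}n\Bigr)^{\vartheta}.
\]
Hence the number $L$ in Proposition~\ref{prop:frequency} is at most
$C\varepsilon^{-1}\log(e/\varepsilon)$.

Let $t=\rho^2/(1-\rho^2)\in[\rho^2,1]$. Then $X_\rho$ has the law of
$Y_t/\sqrt{t(1+t)}$, and so $\cH(\rho)=\frac n2\log(1+t)-I(X;Y_t)$, where $I$
denotes mutual information. The identity
$I(X;Y_t)=\frac12\int_0^t\E\tr A_s\dd s$ of \cite{GSV}, together with
\eqref{eq:mmse} and Proposition~\ref{prop:frequency}, yields
\[
\cH(\rho)=\frac12\int_0^t\frac{G(s)}{(1+s)^2}\dd s
\ge\frac18\int_{\rho^2/2}^{\rho^2}G(s)\dd s
\ge\frac{n\rho^2}{16}\Bigl(\frac{\rho^2}{2e}\Bigr)^{CL}.
\]
Since $\rho\le1/2$, the constants can be absorbed into the exponent.
\end{proof}

\section{From Gaussian observations to random marginals}
\label{sec:marginals}

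In this section, $1\le m\le n/2$ and $\rho:=m/n$. Let $U$ have law
$\sigma_{n,m}$ and be independent of $(X,Z)$. We complete the marginal by
Gaussian coordinates and set
\[
V:=P_UX+P_{U^\perp}Z.
\]
For a fixed unit vector $e$, the variable $b:=|P_Ue|^2$ satisfies
\begin{equation}\label{eq:beta}
b\sim\operatorname{Beta}\Bigl(\frac m2,\frac{n-m}2\Bigr),
\qquad
\E b=\frac mn,
\qquad
\Var b=\frac{2m(n-m)}{n^2(n+2)}\le\frac1n.
\end{equation}

\begin{lemma}\label{lem:coupling}
The laws of $V$ and $X_\rho$ admit a coupling with $\E|V-X_\rho|^2\le C$.
\end{lemma}

\begin{proof}
Put $e=X/|X|$. Given $X$, both laws are invariant under the orthogonal maps
that fix $e$. Each vector can therefore be represented as $pe+r\omega$, where
$r\ge0$ and $\omega$ is uniform on the unit sphere of $e^\perp$ and
conditionally independent of $(p,r)$. Use the same $X$ and $\omega$ for both.
It suffices to show that, in each case, $(p,r)$ is within $C$ of
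$\sqrt n\,(\rho,\sqrt{1-\rho^2})$ in $L^2$.

Let $R=\sqrt{p^2+r^2}$ be the length of the vector. Then
\begin{equation}\label{eq:planar}
\bigl|r-\sqrt{n(1-\rho^2)}\bigr|\le C\bigl(|p-\rho\sqrt n|+|R-\sqrt n|\bigr).
\end{equation}
Indeed, after division by $\sqrt n$, the function $\sqrt{R^2-p^2}$ has bounded
gradient on the set $|p-\rho|+|R-1|\le1/4$, because $\rho\le1/2$. Outside this
set, \eqref{eq:planar} follows from $0\le r\le R$.

For $X_\rho$, we have $p=\rho|X|+\sqrt{1-\rho^2}\inner Ze$, and both terms on
the right of \eqref{eq:planar} are bounded in $L^2$ by \eqref{eq:thin}. For
$V$, we have
\[
p=|X|b+\inner{P_{U^\perp}Z}e,
\qquad
R^2=|X|^2b+|P_{U^\perp}Z|^2,
\]
with $b$ independent of $X$. By \eqref{eq:thin} and \eqref{eq:beta},
$\E(p-\rho\sqrt n)^2\le C$, $\E R^2=n$, and $\Var R^2\le Cn$. Hence
$\E(R-\sqrt n)^2\le C$ as well.
\end{proof}

\begin{theorem}\label{thm:singular}
Let $0<\varepsilon\le1$, and let $K\subset\R^n$ be an isotropic convex body
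with $\Var|X|^2\ge\varepsilon n$. Then
\[
1-D_m(K)\le\frac C{\sqrt n}\Bigl(\frac nm\Bigr)^{a(\varepsilon)},
\qquad1\le m\le\frac n2.
\]
\end{theorem}

\begin{proof}
Let $e^\ell$ be the density of $X_\rho$ with respect to the standard Gaussian
measure, and write $\cH=\cH(\rho)=\E\ell(X_\rho)$. By \eqref{eq:Psi}, the
negative logarithm of the Lebesgue density of $X_\rho$ has Hessian between $0$
and $I_n/(1-\rho^2)$. Thus $\nabla\ell$ is $1$-Lipschitz. Also
$\E\nabla\ell(X_\rho)=\E X_\rho=0$, and therefore
\[
|\nabla\ell(x)|\le\E|x-X_\rho|\le|x|+\sqrt n.
\]
By \eqref{eq:KLS}, $\Var\ell(X_\rho)\le Cn$. Under the coupling of
Lemma~\ref{lem:coupling},
\[
\E|\ell(V)-\ell(X_\rho)|
\le\E\bigl[|V-X_\rho|\,(|V|+|X_\rho|+\sqrt n)\bigr]\le C\sqrt n.
\]
Consequently $\E|\ell(V)-\cH|\le C\sqrt n$. For the set
$\Omega=\{\ell>\cH/2\}$, Markov's inequality and $\E e^{\ell(Z)}=1$ give
\[
\P(V\notin\Omega)\le\frac{C\sqrt n}{\cH},
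\qquad
\P(Z\in\Omega)\le e^{-\cH/2}\le\frac2{\cH}.
\]
Given $U$, the total variation distance between the laws of $V$ and $Z$ is
$d_K(U)$. Averaging over $U$, we find
\[
D_m(K)\ge\P(V\in\Omega)-\P(Z\in\Omega)\ge1-\frac{C\sqrt n}{\cH}.
\]
Proposition~\ref{prop:entropy} completes the proof.
\end{proof}

\section{Comparison with Euclidean balls}
\label{sec:ball}

If $U'\subset U$, then $d_K(U')\le d_K(U)$. A uniformly chosen subspace of a
uniformly chosen subspace is again uniform. Hence the law of $d_K(U)$ under
$\sigma_{n,m}$ is stochastically nondecreasing in $m$. We refer to this fact
as \emph{monotonicity}.

\subsection{Radial mixtures}

Let $1\le m<n$, let $b$ be as in \eqref{eq:beta}, and denote by $p_r$ the
density of $rb$ for $r>0$. If a random vector has squared length $S$, then the
squared length of its projection onto an independent random subspace has
density $\E p_S$. In particular, the $\chi^2_m$ density is
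$g_m=\E p_{|Z|^2}$. Put
\[
\delta_{n,m}:=\frac12\|p_n-g_m\|_1.
\]
This is the error for the sphere of radius $\sqrt n$, since the total
variation distance between two rotation-invariant laws equals the distance
between the laws of the squared lengths.

\begin{lemma}\label{lem:radial}
Fix $\eta\in(0,1/2]$, and let $n\ge n_0(\eta)$ and $m\le(1-\eta)n$. If $S>0$
is a random variable with $\E S=n$, then
\begin{align}
\|\E p_S-p_n\|_1&\le C_\eta\,\frac{m\Var S}{n^2},
\label{eq:radial2}\\
\Bigl\|\E p_S-p_n-\frac{\Var S}2\,\partial_r^2p_r\big|_{r=n}\Bigr\|_1
&\le C_\eta\,\frac{m^{3/2}\,\E|S-n|^3}{n^3}.
\label{eq:radial3}
\end{align}
\end{lemma}

\begin{proof}
Put $k=(n-m-2)/2$. The density $w(s)$ of $\log b$ is proportional to
$e^{ms/2}(1-e^s)_+^k$, and is $C^3$ for large $n$. At $s=\log b$, the first
three derivatives of $\log w$ are
\[
\frac{m-(n-2)b}{2(1-b)},
\qquad
-\frac{kb}{(1-b)^2},
\qquad
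-\frac{kb(1+b)}{(1-b)^3}.
\]
For each fixed $q\ge1$ and large $n$, the beta distribution satisfies
$\|nb-m\|_{L^q}\le C_q\sqrt m$ and $\|(1-b)^{-1}\|_{L^q}\le C_{q,\eta}$.
H\"older's inequality therefore gives $\|w^{(j)}\|_1\le C_\eta m^{j/2}$ for
$j=1,2,3$. The density of $\log(rb)$ is $w(s-\log r)$, so
\[
\|\partial_r^jp_r\|_1\le C_\eta m^{j/2}r^{-j},
\qquad j=1,2,3.
\]
For $j=2,3$, it follows that $p_r$ differs from its Taylor polynomial of
degree $j-1$ at $n$ by at most $C_\eta m^{j/2}|r-n|^j/n^j$ in $L^1$. For
$r\ge n/2$ this is Taylor's theorem, and for $r<n/2$ it follows by bounding
each term separately. Now substitute $r=S$ and take expectations. The linear
term vanishes.
\end{proof}

\begin{lemma}\label{lem:ball}
For all large $n$ and $1\le m<n$, we have $cm/n\le\delta_{n,m}\le Cm/n$. The
same bounds hold for $\Delta_{n,m}$, $1\le m\le n$. If $\eta\in(0,1/2]$ and
$n\ge n_0(\eta)$, then
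\begin{equation}\label{eq:ball-sphere}
\Bigl|\frac{\Delta_{n,m}}{\delta_{n,m}}-1\Bigr|\le\frac{C_\eta}n
\quad\text{for }m\le(1-\eta)n,
\qquad
\delta_{n,\lfloor(1-\eta)n\rfloor}\ge1-C\eta^{1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Both $\delta_{n,m}$ and $\Delta_{n,m}$ are nondecreasing in $m$ and at most
$1$, so it suffices to prove the two-sided bounds for $m\le n/2$. The upper
bound for $\delta_{n,m}$ is \eqref{eq:radial2} with $S=|Z|^2$.

On $(0,n)$, the function $\Lambda=\log(p_n/g_m)$ satisfies
\begin{equation}\label{eq:concave}
\Lambda''(u)=-\frac{n-m-2}{2(n-u)^2}.
\end{equation}
For $m\le n/2$ and $n\ge8$, this is at most $-1/(8n)$. Let $h=\sqrt m/3$. For
each $u\in[m,m+h]$, the second difference of $\Lambda$ at $u,u+h,u+2h$ is at
most $-h^2/(8n)$. Hence $|\Lambda|\ge h^2/(32n)$ at one of these three points.
Thus $|e^\Lambda-1|\ge cm/n$ on a subset of $[m,m+\sqrt m]$ of measure at
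least $h$. Since $g_m\ge c/\sqrt m$ on this interval, $\delta_{n,m}\ge cm/n$.

For the isotropic ball, $\Var|X|^2=4n/(n+4)\le4$. By \eqref{eq:radial2},
$|\Delta_{n,m}-\delta_{n,m}|\le C_\eta m/n^2$. This proves the first part of
\eqref{eq:ball-sphere} and the bounds for $\Delta_{n,m}$.

Finally, let $m=\lfloor(1-\eta)n\rfloor$. Then $\Var(nb)\le3\eta n$ for large
$n$. The interval $\{|u-m|\le\eta^{1/3}\sqrt n\}$ has $p_n$-mass at least
$1-3\eta^{1/3}$ by Chebyshev's inequality. Its $g_m$-mass is at most
$C\eta^{1/3}$, because $g_m\le C/\sqrt n$.
\end{proof}

\subsection{The sharp lower bound}

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$, there are $\alpha>0$ and $n_0$ with the
following property. If $n\ge n_0$ and $n^{1-\alpha}\le m\le n$, then every
isotropic convex body $K\subset\R^n$ satisfies
\[
\sigma_{n,m}\bigl\{U:d_K(U)\ge(1-\varepsilon)\Delta_{n,m}\bigr\}\ge1-\varepsilon.
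\]
\end{theorem}

\begin{proof}
Choose $\eta\in(0,1/2]$ so that the term $C\eta^{1/3}$ in
\eqref{eq:ball-sphere} is at most $\varepsilon/2$. By \eqref{eq:radial2} and
Lemma~\ref{lem:ball}, we can then choose $\varepsilon_1\in(0,1]$ such that,
for large $n$ and $m\le(1-\eta)n$,
\begin{equation}\label{eq:eps1}
\Var|X|^2\le\varepsilon_1n
\quad\Longrightarrow\quad
\|\E p_{|X|^2}-p_n\|_1\le\frac\varepsilon4\,\delta_{n,m}.
\end{equation}
Put $\alpha=1/(4a(\varepsilon_1))\le1/8$. We claim that, for large $n$ and
$n^{1-\alpha}\le m\le(1-\eta)n$,
\begin{equation}\label{eq:claim}
\sigma_{n,m}\bigl\{U:d_K(U)\ge(1-\varepsilon/2)\delta_{n,m}\bigr\}\ge1-\varepsilon.
\end{equation}

Suppose first that $\Var|X|^2\ge\varepsilon_1n$. Apply
Theorem~\ref{th:dummy-free}\ignorespaces
\ in dimension $\min\{m,\lfloor n/2\rfloor\}$. By monotonicity,
$1-D_m(K)\le Cn^{-1/4}$ for large $n$. Since $\delta_{n,m}\le1$, Markov's
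inequality proves \eqref{eq:claim}.

Suppose next that $\Var|X|^2<\varepsilon_1n$. By \eqref{eq:concave}, the set
$J=\{r>0:p_n(r^2)>g_m(r^2)\}$ is an interval. Define
\[
\psi(r):=\bigl(1-n^{1/4}\dist(r,J)\bigr)_+,
\qquad
\Xi(U):=\E\psi(|P_UX|)-\E\psi(|P_UZ|),
\]
so that $d_K(U)\ge\Xi(U)$. The density of $|P_UZ|$ is bounded by an absolute
constant. Since $\psi\ge\mathbf 1_J$, the definition of $J$ and
\eqref{eq:eps1} give
\[
\int\Xi\dd\sigma_{n,m}\ge(1-\varepsilon/4)\delta_{n,m}-Cn^{-1/4}.
\]
Write $U=OU_0$, with $U_0$ fixed and $O$ uniform on $SO(n)$. By isotropy,
$\E|(O-O')^{\mathsf T}X|\le|O-O'|$. Hence $O\mapsto\Xi(OU_0)$ is
$n^{1/4}$-Lipschitz in the Hilbert--Schmidt metric. Concentration on $SO(n)$
\cite[Chapter~5]{Meckes} shows that its variance is at most
$Cn^{1/2}/n=Cn^{-1/2}$. On the other hand,
$\delta_{n,m}\ge cm/n\ge cn^{-1/8}$. Chebyshev's inequality now proves
\eqref{eq:claim}.

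For $m\le(1-\eta)n$, the theorem follows from \eqref{eq:claim} and the first
part of \eqref{eq:ball-sphere}. For larger $m$, use monotonicity and
\eqref{eq:claim} in dimension $\lfloor(1-\eta)n\rfloor$. They show that
\[
d_K(U)\ge(1-\varepsilon/2)^2\ge(1-\varepsilon)\Delta_{n,m}
\]
on a set of measure at least $1-\varepsilon$.
\end{proof}

\subsection{A lower bound in every dimension}

\begin{theorem}\label{thm:poly}
There are absolute constants $c,A>0$ such that every isotropic convex body
$K\subset\R^n$ satisfies
\[
D_m(K)\ge c\Bigl(\frac mn\Bigr)^A,
\qquad1\le m\le n.
\]
Moreover, there is an absolute integer $j_0$ such that no uniform measure on a
convex body has the same moments as a standard Gaussian measure in all degrees
up to $j_0$.
\end{theorem}

\begin{proof}
We use the bound $|X|\le n+1$ for isotropic convex bodies
\cite[Theorem~4.1]{KLS}. It proves both assertions when $n$ is bounded, since
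the Gaussian law has unbounded support and its moments grow faster than any
geometric sequence. Assume from now on that $n$ is large.

We first show that $D_1(K)\ge cn^{-A_0}$ for an absolute $A_0$. By
\eqref{eq:radial2} and Lemma~\ref{lem:ball}, there is an absolute
$\varepsilon_0\in(0,1]$ such that $\Var|X|^2\le\varepsilon_0n$ implies
\[
D_1(K)\ge\frac12\|\E p_{|X|^2}-g_1\|_1\ge\frac{\delta_{n,1}}2\ge\frac cn.
\]
Suppose therefore that $\Var|X|^2>\varepsilon_0n$, and put
$a=a(\varepsilon_0)$ and $j_0=\lceil a\rceil+2\ge4$.

Let $H_j$ be the probabilists' Hermite polynomial of degree $j$. Let
$\mathsf h_j$ be the expectation of the $j$th Hermite tensor of $X$. This is
the symmetric tensor with
$\mathsf h_j(\theta,\dots,\theta)=\E H_j(\inner X\theta)$ for $|\theta|=1$.
Relative entropy is bounded by the $\chi^2$ divergence, so the Hermite
expansion gives
\[
\cH(\rho)\le\chi(\rho):=\sum_{j\ge1}\frac{\rho^{2j}|\mathsf h_j|^2}{j!}.
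\]
By convexity of the $\chi^2$ divergence and a Gaussian integral,
\[
1+\chi(\rho)\le(1-\rho^4)^{-n/2}\,\E\exp\frac{\rho^2|X|^2}{1+\rho^2}.
\]
Hence $\chi(1/n)\le C$. At $\rho=n^{-2}$, the terms with $j>j_0$ therefore
contribute at most $Cn^{-2j_0}$, whereas $\cH(n^{-2})\ge n^{1-2a}$ by
Proposition~\ref{prop:entropy}. It follows that
\begin{equation}\label{eq:low}
\sum_{j=1}^{j_0}\frac{n^{-4j}|\mathsf h_j|^2}{j!}\ge\frac12\,n^{1-2a}.
\end{equation}

The moments of an isotropic log-concave variable are bounded in terms of their
order. Thus the Cauchy--Schwarz inequality gives
$|\E H_j(\inner X\theta)|^2\le C_j\,d_K(\R\theta)$. Projection onto the
Hermite polynomials of degree $j$, followed by integration in polar
coordinates, yields
\[
j!\,|\mathsf h_j|^2\le\E\,\mathsf h_j(Z,\dots,Z)^2\le C_jn^jD_1(K).
\]
By \eqref{eq:low}, $D_1(K)\ge cn^{1-2a}$. This proves $D_1(K)\ge cn^{-A_0}$ in
both cases.

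Let $\alpha$ be given by Theorem~\ref{thm:main} for $\varepsilon=1/2$. If
$m\ge n^{1-\alpha}$, then $D_m(K)\ge\Delta_{n,m}/4\ge cm/n$. Otherwise
$D_m(K)\ge D_1(K)\ge c(m/n)^{A_0/\alpha}$. This proves the first assertion.

If the moments of $X$ up to degree $j_0$ were Gaussian, then $K$ would be
isotropic and $\Var|X|^2=2n>\varepsilon_0n$. Also
$\mathsf h_1=\dots=\mathsf h_{j_0}=0$, contrary to \eqref{eq:low}.
\end{proof}

\begin{remark}
The randomness of the subspace cannot be dropped. For $m\le n/3$, consider
\[
\bigl\{(x,z)\in\R^m\times\R^{n-m}:\ |x|^2\le n-m,\ |z|\le e^{-|x|^2/(2(n-m))}\bigr\}.
\]
This set is convex, because the bound on $|z|$ is a concave function of $x$ on
the indicated ball. Its marginal on $\R^m$ is the standard Gaussian law
conditioned on $|x|^2\le n-m$, which is exponentially close to Gaussian.
\end{remark}

\section{Sharpness of the range of dimensions}
\label{sec:sharp}

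To improve on the ball, we perturb its radial function by a random polynomial
of high degree. The perturbation increases the radial variance, while its
angular effect is almost invisible in marginals of dimension $n^{1-\alpha}$.

Fix $\alpha\in(0,1)$ and an even integer $d\ge50/\alpha$. A small number
$\beta>0$, depending only on $d$, will be chosen below. In this section,
constants may depend on $\alpha$, $d$, and $\beta$, and $n$ is large.

\subsection{A random star body}

Let $\Gamma(\theta)=\sum\gamma_{i_1\dots i_d}\theta_{i_1}\cdots\theta_{i_d}$,
with independent standard Gaussian coefficients. Then
$\E\Gamma(\theta)\Gamma(\theta')=\inner\theta{\theta'}^d$. Define the
origin-symmetric star body
\[
K_\Gamma:=\bigl\{r\theta:\ \theta\in S^{n-1},\ 0\le r\le r_0e^{\beta\Gamma(\theta)/\sqrt n}\bigr\},
\qquad
r_0^2:=(n+2)e^{-2\beta^2(1+1/n)}.
\]
Let $\nu_\Gamma$ be Lebesgue measure on $K_\Gamma$ divided by
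$\E\lambda_n(K_\Gamma)$. Its mean $\bar\nu:=\E\nu_\Gamma$ is a
rotation-invariant probability measure.

In polar coordinates, the direction $\theta$ receives the weight
$e^{\beta\sqrt n\,\Gamma(\theta)}$, which shifts the mean of $\Gamma(\theta)$
to $\beta\sqrt n$. Hence, under $\bar\nu$,
\begin{equation}\label{eq:annealed}
|x|\overset{\rm law}=r_0\,e^{\beta^2+\beta\xi/\sqrt n}\,\upsilon^{1/n},
\end{equation}
where $\xi$ is standard Gaussian and $\upsilon$ is independent and uniform on
$[0,1]$. Direct computation shows that $S=|x|^2$ satisfies
\begin{equation}\label{eq:moments}
\E S=n,
\qquad
\Var S=4\beta^2n+O(1),
\qquad
\E|S-n|^3=O(n^{3/2}).
\end{equation}
In particular, $\bar\nu$ is isotropic. We write $P_U\nu$ for the image of a
measure $\nu$ under $P_U$, and $\|\cdot\|$ for the total mass norm of a signed
measure.

\begin{lemma}\label{lem:second}
If $2^{d+2}\beta^2\le1/8$ and $m=\lfloor n^{1-\alpha}\rfloor$, then every
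$m$-dimensional subspace $U$ satisfies
\[
\E\|P_U\nu_\Gamma-P_U\bar\nu\|\le Cn^{-12}.
\]
\end{lemma}

\begin{proof}
Put $h(x)=\beta^{-1}\sqrt n\log(|x|/r_0)$, so that $x\in K_\Gamma$ exactly
when $\Gamma(x/|x|)\ge h(x)$. Let
\[
\Omega:=\bigl\{x:\ |h(x)|\le2\beta\sqrt n,\ |P_Ux|^2\le n^{1-\alpha/2}\bigr\}.
\]
On $\Omega$, we have $n/2\le|x|^2\le2n$. By \eqref{eq:annealed} and the moment
bounds $\|b\|_{L^q}\le C_qm/n$, the mass $\bar\nu(\Omega^c)$ decays faster
than every power of $n$. It therefore suffices to treat the restrictions of
the two measures to $\Omega$.

Let $x,x'\in\Omega$, and write $h=h(x)$, $h'=h(x')$, and
$s=(\inner x{x'}/|x||x'|)^d\in[0,1]$. Let $\varphi$ be the standard normal
density, and let $\varphi_r$ be the standard bivariate normal density with
correlation $r$. The derivative of a Gaussian quadrant probability with
respect to the correlation is the density at the corner. Thus
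\[
\Cov\bigl(\mathbf 1_{K_\Gamma}(x),\mathbf 1_{K_\Gamma}(x')\bigr)
=\int_0^s\varphi_r(h,h')\dd r.
\]
For $0\le r<1$, we have
\[
\varphi_r(h,h')\le\frac{\varphi(h)\varphi(h')}{\sqrt{1-r^2}}\,e^{r(h^2+h'^2)/2},
\qquad
\varphi(h)\le(1+|h|)\,\P(\xi\ge h).
\]
Consequently,
\begin{equation}\label{eq:cov}
\Cov\bigl(\mathbf 1_{K_\Gamma}(x),\mathbf 1_{K_\Gamma}(x')\bigr)
\le Cn\,s\,e^{4\beta^2ns}\,\P(x\in K_\Gamma)\,\P(x'\in K_\Gamma).
\end{equation}

Let $f_\Gamma$ be the density of $P_U(\nu_\Gamma|_\Omega)$, and put
$\bar f=\E f_\Gamma$. Fix $y\in U$ with $\bar f(y)>0$. Integrating
\eqref{eq:cov} over the fiber above $y$ gives
\[
\Var f_\Gamma(y)\le Cn\,\bar f(y)^2\,\E\bigl[se^{4\beta^2ns}\bigr],
\]
where $x,x'$ are now drawn independently from $\bar\nu|_\Omega$ conditioned on
$P_Ux=y$. The directions of their components in $U^\perp$ are independent and
uniform. The inner product $w$ of these directions satisfies
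$\P(|w|>u)\le2e^{-nu^2/4}$, since $n-m\ge n/2$. Moreover,
\[
s\le(2n^{-\alpha/2}+|w|)^d\le4^dn^{-\alpha d/2}+2^d|w|^d.
\]
As $\alpha d\ge2$ and $2^{d+2}\beta^2\le1/8$, we obtain
\[
\E\bigl[se^{4\beta^2ns}\bigr]
\le C\,\E\bigl[(n^{-\alpha d/2}+|w|^d)e^{nw^2/8}\bigr]
\le Cn^{-\alpha d/2}\le Cn^{-25}.
\]
Hence $\E|f_\Gamma(y)-\bar f(y)|\le Cn^{-12}\bar f(y)$. Integration in $y$
proves the lemma.
\end{proof}

\subsection{Bodies that improve on the ball}

\begin{theorem}\label{thm:sharp}
For every $\alpha\in(0,1)$, there is $c_\alpha>0$ such that, for all large
$n$, some origin-symmetric isotropic convex body $K_n\subset\R^n$ satisfies
\[
D_m(K_n)\le(1-c_\alpha)\Delta_{n,m}
\qquad\text{for all }1\le m\le n^{1-\alpha}.
\]
\end{theorem}

\begin{proof}
By the standard net argument, with probability at least $1/2$, the $d$-linear
form with coefficients $\gamma_{i_1\dots i_d}$ is bounded by $C_d\sqrt n$ on
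unit vectors. Here $C_d$ depends only on $d$. On this event, $\Gamma/\sqrt n$
and its first two spherical derivatives are bounded in operator norm by a
constant depending only on $d$.

On the sphere, the gauge of $K_\Gamma$ is a multiple of
$g=e^{-\beta\Gamma/\sqrt n}$. It is convex if $\nabla_S^2g+gI\ge0$, where
$\nabla_S^2$ is the spherical Hessian. We can therefore fix $\beta=\beta(d)$,
satisfying the hypothesis of Lemma~\ref{lem:second}, so that on this event
$K_\Gamma$ is convex and lies in the ball of radius $2\sqrt n$.

By Lemma~\ref{lem:second} and Markov's inequality, we can choose one such
$\Gamma$ for which the uniform probability measure $\mu$ on $K_\Gamma$
satisfies
\begin{equation}\label{eq:close}
\int\|P_U\mu-P_U\bar\nu\|\dd\sigma_{n,m}(U)\le Cn^{-12},
\qquad1\le m\le n^{1-\alpha}.
\end{equation}
Indeed, normalizing $\nu_\Gamma$ at most doubles the error, and the left-hand
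side is nondecreasing in $m$.

Let $\Sigma=\Cov(\mu)$. Both $\mu$ and $\bar\nu$ have
$\int|x|^4\le Cn^2$. By \eqref{eq:close} with $m=1$ and the Cauchy--Schwarz
inequality, the spherical average of $|\inner{(\Sigma-I_n)\theta}\theta|$ is
at most $Cn^{-5}$. The $L^1$ and $L^2$ norms of a Gaussian quadratic form are
comparable, so
\[
|\Sigma-I_n|\le C\,\E|\inner{(\Sigma-I_n)Z}Z|\le Cn^{-4}.
\]
The isotropic body $K_n:=\Sigma^{-1/2}K_\Gamma$ thus has gauge within a factor
$1\pm Cn^{-4}$ of that of $K_\Gamma$. Its uniform measure is within $Cn^{-3}$
of $\mu$ in total variation. Together with \eqref{eq:close}, this gives
\[
D_m(K_n)\le\frac12\|\E p_S-g_m\|_1+Cn^{-3},
\]
where $S$ is as in \eqref{eq:moments}.

Apply \eqref{eq:radial3} to $S$ and to $|Z|^2$, whose variance is $2n$.
Eliminating the second derivative between the two expansions, we obtain
\[
\E p_S-g_m=\Bigl(1-\frac{\Var S}{2n}\Bigr)(p_n-g_m)+O\bigl((m/n)^{3/2}\bigr)
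\quad\text{in }L^1.
\]
By \eqref{eq:moments} and Lemma~\ref{lem:ball},
$D_m(K_n)\le(1-2\beta^2+o(1))\Delta_{n,m}$, uniformly for
$m\le n^{1-\alpha}$. The theorem follows with $c_\alpha=\beta^2$.
\end{proof}

\begin{corollary}
For any sequence $1\le m_n\le n$, the equivalence \eqref{eq:intro-main} holds.
\end{corollary}

\begin{proof}
The ratio in \eqref{eq:intro-main} is at most $1$, since the ball is
admissible. If $\log m_n/\log n\to1$, then Theorem~\ref{thm:main} shows that
it is eventually at least $(1-\varepsilon)^2$, for every $\varepsilon\in(0,1)$.
Otherwise $m_n\le n^{1-\alpha}$ along a subsequence, for some
$\alpha\in(0,1)$. By Theorem~\ref{thm:sharp}, the ratio is eventually at most
$1-c_\alpha$ along that subsequence.
\end{proof}

\makeatletter
\def\@currentlabel{4.2}\label{th:dummy-free}
\makeatother

\begin{thebibliography}{99}

\bibitem{ABP}
M.~Anttila, K.~Ball, and I.~Perissinaki,
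\emph{The central limit problem for convex bodies},
Trans. Amer. Math. Soc. \textbf{355} (2003), 4723--4735.

\bibitem{BK}
K.~Balasubramanian and S.~Kasiviswanathan,
\emph{A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures},
arXiv:2610.07728, 2026.

\bibitem{BKL}
P.~Bizeul, B.~Klartag, and J.~Lehec,
\emph{Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture},
arXiv:2610.05474, 2026.

\bibitem{BCG}
S.~G.~Bobkov, G.~P.~Chistyakov, and F.~G\"otze,
\emph{Asymptotic expansions and two-sided bounds in randomized central limit theorems},
Lecture Notes in Math., vol.~2327, Springer, 2023, pp.~67--128.

\bibitem{BV}
U.~Brehm and J.~Voigt,
\emph{Asymptotics of cross sections for convex bodies},
Beitr\"age Algebra Geom. \textbf{41} (2000), 437--454.

\bibitem{CH}
B.-S.~Chen and Y.-C.~Huang,
\emph{Sharp Gaussian asymptotics for marginals of Euclidean balls},
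arXiv:2609.14924, 2026.

\bibitem{CK}
Y.~Chen and B.~Klartag,
\emph{Digesting the proof of the sharp thin-shell inequality},
arXiv:2607.23307, 2026.

\bibitem{DF87}
P.~Diaconis and D.~Freedman,
\emph{A dozen de Finetti-style results in search of a theory},
Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{23} (1987), 397--423.

\bibitem{DF88}
P.~Diaconis and D.~Freedman,
\emph{Conditional limit theorems for exponential families and finite versions of de Finetti's theorem},
J. Theoret. Probab. \textbf{1} (1988), 381--410.

\bibitem{Eldan}
R.~Eldan,
\emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme},
Geom. Funct. Anal. \textbf{23} (2013), 532--569.

\bibitem{EK}
R.~Eldan and B.~Klartag,
\emph{Pointwise estimates for marginals of convex bodies},
J. Funct. Anal. \textbf{254} (2008), 2275--2293.

\bibitem{Guan}
Q.~Guan,
\emph{A note on Bourgain's slicing problem},
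arXiv:2412.09075, 2024.

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u,
\emph{Mutual information and minimum mean-square error in Gaussian channels},
IEEE Trans. Inform. Theory \textbf{51} (2005), 1261--1282.

\bibitem{Hu}
X.~Hu,
\emph{The optimal rate in the averaged random-marginal central limit theorem for log-concave measures},
arXiv:2608.01081, 2026.

\bibitem{KLS}
R.~Kannan, L.~Lov\'asz, and M.~Simonovits,
\emph{Isoperimetric problems for convex bodies and a localization lemma},
Discrete Comput. Geom. \textbf{13} (1995), 541--559.

\bibitem{K07}
B.~Klartag,
\emph{A central limit theorem for convex sets},
Invent. Math. \textbf{168} (2007), 91--131.

\bibitem{K09}
B.~Klartag,
\emph{A Berry--Esseen type inequality for convex bodies with an unconditional basis},
Probab. Theory Related Fields \textbf{145} (2009), 1--33.

\bibitem{K26}
B.~Klartag,
\emph{Revisiting the Bobkov--Chistyakov--G\"otze theorem on approximately Gaussian marginals},
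arXiv:2610.16740, 2026.

\bibitem{KL}
B.~Klartag and J.~Lehec,
\emph{Isoperimetric inequalities in high-dimensional convex sets},
Bull. Amer. Math. Soc. (N.S.) \textbf{62} (2025), 575--642.

\bibitem{KP}
B.~Klartag and E.~Putterman,
\emph{Spectral monotonicity under Gaussian convolution},
Ann. Fac. Sci. Toulouse Math. (6) \textbf{32} (2023), 939--967.

\bibitem{Meckes}
E.~S.~Meckes,
\emph{The Random Matrix Theory of the Classical Compact Groups},
Cambridge University Press, 2019.

\bibitem{Milman}
E.~Milman,
\emph{Presenting a simple proof of the KLS theorem via the moment map},
arXiv:2612.30976, 2026.

\bibitem{MRZ}
A.~Montanari, D.~Reichman, and O.~Zeitouni,
\emph{On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors},
IEEE Trans. Inform. Theory \textbf{63} (2017), 1572--1579.

\bibitem{Poon}
C.-C.~Poon,
\emph{Unique continuation for parabolic equations},
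Comm. Partial Differential Equations \textbf{21} (1996), 521--539.

\bibitem{SZ}
Z.~Song and X.~Zhang,
\emph{An $O(1)$ bound for the KLS constant},
arXiv:2610.01447v2, 2026.

\end{thebibliography}
\end{document}
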